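\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\B}{\mathcal B}
\newcommand{\Bc}{\overline{\mathcal B}}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{\LARGE \bf Sharp Limits of Fixed-Time Control\\ under Full-State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a plant with box constraints on all states, and no bound on its input, admits a settling time that is bounded over all states that can be steered to the origin. For a chain of $n\le3$ integrators it always does. For $n=4$ it does unless the last bound is symmetric and the cubic Euler spline fits in the box. In that case the best worst-case settling time at relative margin $\delta$ is $\ell\log_3\log(1/\delta)+O(1)$, where $\ell$ is the half-period of the spline. For $n\ge5$ this time has order $\log(1/\delta)$ whenever the corresponding, possibly asymmetric, spline fits. We find the exact leading constant when the last bound is symmetric and the intermediate bounds are redundant. The obstruction survives nonlinear perturbation. Every smooth pure-feedback plant of order at least five, with an equilibrium at the origin and positive gains there, has boxes on which no controller achieves a bounded settling time or a bounded number of updates, even for practical convergence. Conversely, a chain of any order admits a fixed settling time when its bounds have bounded asymmetry and sufficiently separated time scales.
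\end{abstract}

\section{Introduction}
Designs for nonlinear plants are often asked to deliver three guarantees together: the states respect their limits, the transient ends by a deadline independent of the initial state, and the input changes rarely. Gong, Wang, Jiang, Wang and Ji \cite{gong} pursue all three for pure-feedback plants, using a logarithmic change of state, fixed-time backstepping and four triggering rules. This paper studies when such guarantees can be met by any controller.

Full-state constraints are commonly enforced by barrier Lyapunov functions \cite{tee} or by nonlinear state maps \cite{zhang,zhao}. Viability theory \cite{aubin} shows that some initial states inside the constraints may be lost whatever the input does. We therefore discard every state that cannot be steered safely to the origin, and call the remainder the feasible set.

Fixed-time stability \cite{polyakov} asks for one bound on the settling time from all initial states. Recent converse results derive limits from restrictions on the feedback gain \cite{aal}. Here the gain is free and the feasible set is bounded. One might then expect a uniform bound to exist. We show that it can fail even for a chain of integrators.

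Event-triggered control \cite{tabuada} saves updates by holding the input between events. The fixed, relative and switched thresholds of \cite{xing} are compared with a self-triggered rule in \cite{gong} by counting events in simulation. Our lower bounds on this count hold for every triggering rule.

The closest work is of two kinds. In time-optimal control, \cite{wang3} describes the switching structure of the box-constrained triple integrator, including repeated contacts with the position bounds, and \cite{wang4} finds chattering in finite time at higher order. In approximation theory, our periodic orbit is the extremal function of Kolmogorov \cite{kolm} and H\"ormander \cite{horm}. The idea of proving its rigidity with an exponentially decaying spline kernel is due to Schoenberg and his collaborators \cite{schoen,cav,dbs}. In the symmetric linear case our multiplier is one of Schoenberg's eigensplines. To our knowledge, the following results are new.

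\begin{itemize}
\item For integrator chains we determine exactly which boxes admit a fixed settling time when $n\le4$, and the sharp doubly logarithmic law for the others. For $n\ge5$ we prove a logarithmic law when the spline fits, and a fixed settling time under time-scale separation (Theorem~\ref{th1}).

\item For every plant of order $n\ge5$ satisfying Assumption~\ref{as1}, we construct boxes on which practical fixed-time control of the feasible set is impossible. The slow initial states stay away from the walls of the box, so their barrier coordinates are bounded (Theorem~\ref{th2}).

\item For chains with $n\ge4$ and redundant intermediate bounds, we determine the order of the least number of updates (Corollary~\ref{co1}).
\end{itemize}

Section~\ref{sec2} introduces the model and the splines. Section~\ref{sec3} gives the control designs, the obstruction and the theorems. Section~\ref{sec4} works out an example, and Section~\ref{sec5} concludes. Two longer proofs are in the Appendix.

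\section{Problem Formulation and Preliminaries}\label{sec2}

\subsection{System Model}
Let $n\ge2$ and $m=n-1$. We consider the model of \cite{gong}, with output $x_1$:
\begin{equation}\label{plant}
\begin{cases}
\dot x_i=h_i(x_1,\dots,x_{i+1}),&1\le i\le m,\\
\dot x_n=g+h_n(x),\qquad y=x_1 .
\end{cases}
\end{equation}
The state must remain in $\B=\prod_{i=1}^n(-a_i,b_i)$, where $a_i,b_i>0$. The input $g$ is any locally integrable function.

\begin{assumption}\label{as1}
The $h_i$ are smooth, $h_i(0)=0$ for $i\le n$, and $\partial h_i/\partial x_{i+1}(0)>0$ for $i\le m$.
\end{assumption}

The \emph{chain} is the plant with $h_i=x_{i+1}$ for $i\le m$ and $h_n=0$. A plant is \emph{$\eta$-close} if its functions differ from these by at most $\eta$ in $C^n(2\Bc)$.

The \emph{feasible set} $\F$ consists of the states that can be steered to $0$ in finite time inside $\B$. For $x\in\F$, let $T(x)$ be the infimum of the steering times. Let $N(x)$ be the least number of pieces of a piecewise constant steering input. A controller with a fixed settling time on $\F$ can exist only if $\sup_\F T<\infty$.

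For the chain, $\F$ is convex and is the union of the sets $(1-\delta)\F$, $0<\delta<1/2$. We put
\[
T_\delta=\sup_{(1-\delta)\F}T,\qquad N_\delta=\sup_{(1-\delta)\F}N .
\]
A point of $(1-\delta)\F$ has a trajectory to $0$ inside $(1-\delta)\B$.

Since $g$ is unbounded, $x_n$ acts as a bounded control for $\bar x=(x_1,\dots,x_m)$. An \emph{arc} is a solution $(\bar x,v)$ of the first $m$ equations, with a measurable $v$ in place of $x_n$, that takes values in $\Bc$. It is \emph{strict} if it stays in a compact subset of $\B$. Every trajectory inside $\B$ is an arc.

For the chain we identify an arc with its output. Then $\bar x=Jy:=(y,\dot y,\dots,y^{(m-1)})$ and $v=y^{(m)}$. A \emph{rest point} is a point $\bar x=(y,0,\dots,0)$. Constants $c,C>0$ may change from line to line and never depend on $\delta$.

\subsection{Euler Splines}
Take a periodic step function with zero mean that alternates between $b_n$ and $-a_n$, with two steps per period $P=2\ell$. Integrate it periodically $m$ times. Choose $P$ and the last constant so that the result $E$ has range $[-a_1,b_1]$. This is the Euler spline if $a_n=b_n$, and H\"ormander's spline otherwise.

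We say that $E$ \emph{fits} if $-a_i\le E^{(i-1)}\le b_i$ for $1<i<n$, and \emph{fits strictly} if these inequalities are strict. The box is \emph{loose} if every function on $[0,\infty)$ with $-a_1\le y\le b_1$ and $-a_n\le y^{(m)}\le b_n$ obeys the intermediate bounds. By interpolation of derivatives, this holds once those bounds are large enough. The spline fits in every loose box.

Let $m\ge2$. By Rolle's theorem, each of $\dot E,\dots,E^{(m)}$ changes sign twice per period. Let $\xi_k$ be the successive extrema of $E$, with maxima at even $k$. Put $\zeta_k^0=\xi_k$, and let $\zeta_k^j$ be the sign change of $E^{(j+1)}$ in $(\zeta^{j-1}_{k-1},\zeta^{j-1}_k)$. Then $E^{(j+1)}$ has sign $(-1)^k$ on $(\zeta^j_{k-1},\zeta^j_k)$. The switching times of $E^{(m)}$ are $\tau_k=\zeta_k^{m-1}$.

The derivatives are alternately even and odd about the centres of the steps, which are $\ell$ apart. The sign intervals of an odd derivative join consecutive centres, and those of an even one are bisected by centres. Hence
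\begin{equation}\label{mid}
\tfrac12(\zeta^j_{k-1}+\zeta^j_k)=o_k-\tfrac12 j\ell,\qquad o_{k+1}=o_k+\ell,
\end{equation}
where $o_k$ is the midpoint of $(\xi_{k-1},\xi_k)$.

Let $Q_m$ be the B-spline with knots $0,1,\dots,m$. Put $\beta=1/2$ for even $m$ and $\beta=1$ for odd $m$. The Euler--Frobenius polynomial
\[
\Pi_m(z)=\sum_{i\ge0}Q_m(i+\beta)z^i
\]
is palindromic of degree $2\lfloor m/2\rfloor-1$. For $m\ge4$, let $\lambda_m$ be the largest modulus of its roots in the open unit disc. Such roots exist by Appendix~A. We use the elementary properties of B-splines in \cite{deboor} and two lemmas.

\begin{lemma}[Kolmogorov \cite{kolm}]\label{kolm}
Let $m\ge2$ and $a_n=b_n$. Suppose $-a_1\le f\le b_1$ and $|f^{(m)}|\le b_n$ on $\mathbb R$. If $f(t)=E(s)$, then $|\dot f(t)|\le|\dot E(s)|$.
\end{lemma}

Consequently $f$ needs time at least $\ell$ to pass between $-a_1$ and $b_1$. If it takes exactly $\ell$, it is a translate of $E$ during the passage.

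\begin{lemma}\label{real}
(a) Suppose a strict arc takes $\bar x$ to $0$ in time $T$. For all $x_n\in(-a_n,b_n)$ and $\varepsilon>0$, a piecewise constant input steers $(\bar x,x_n)$ to $0$ inside $\B$ within time $T+\varepsilon$. For the chain, $2k+n+1$ pieces suffice if $v$ has $k$ constant pieces.

(b) For the chain, if $x\in\F$ and any arc takes $\bar x$ to $0$ in time $T$, then $T(x)\le T$.
\end{lemma}

\begin{proof}
(a) Approximate $v$ in $L^1$ by a smooth function with end values $x_n$ and $0$, ranging in a fixed compact part of $(-a_n,b_n)$. Then approximate the resulting input $\dot v-h_n$ uniformly by step functions. The trajectory stays in $\B$ and ends arbitrarily near $0$. The linearization at $0$ is controllable, so the implicit function theorem gives $n$ short constant pieces that finish the transfer. For a step function $v$ in the chain, replace the jumps, including those at the two ends, by steep ramps.

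(b) Extend the arc $y$ by zero, and let $\hat y$ be a strict arc from $\bar x$ on $[0,\infty)$. Let $\chi$ be smooth, equal to $1$ on $[0,T]$ and to $0$ after $T+\varepsilon$. For small $\alpha>0$, the function $(1-\alpha)y+\alpha\chi\hat y$ is a strict arc. Apply (a).
\end{proof}

\section{Settling Times and Update Counts}\label{sec3}

\subsection{Controller Design}
We construct four kinds of arcs. By Lemma~\ref{real}, they yield held inputs whose update times are computed from the initial state, that is, self-triggered laws. These designs use the model and the exact state.

\medskip\noindent{\bf Case 1}: \emph{Fading strategy}

\begin{lemma}\label{fade}
Let the plant be $\eta$-close, with $\eta$ small in terms of $\B$. Let $(\bar x^*,v^*)$ be an arc on $[0,\infty)$ with output $y^*$, and let $0<\delta<1/2$. There is a strict arc whose output equals $(1-\delta)y^*$ near $t=0$ and vanishes after time $C\log(1/\delta)$. It starts within $C\delta$ of $\bar x^*(0)$.
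\end{lemma}

\begin{proof}
The triangular map $x\mapsto(y,\dots,y^{(m)})$ fixes $0$. Its inverse $\Theta$ is $O(\eta)$-close to the identity in $C^1(\frac32\Bc)$. Let $\omega$ be a mollified ramp of slope $-\kappa$, equal to $\log(1/\delta)$ near $t=0$ and eventually equal to $0$. Then $\theta=e^{-\omega}$ satisfies $|\theta^{(j)}|\le C\kappa\theta$ for $1\le j\le m$. The output $y=(1-\theta)y^*$ corresponds to
\[
\Theta(y,\dots,y^{(m)})=(1-\theta)(\bar x^*,v^*)+O((\kappa+\eta)\theta).
\]
For small $\kappa$ and $\eta$ this lies in $(1-\theta/2)\Bc$.
\end{proof}

\noindent{\bf Case 2}: \emph{Wall-to-wall strategy}

For the chain with $n=4$, call the box \emph{critical} if $a_4=b_4$ and $E$ fits.

\begin{lemma}\label{wall}
Let $y$ be an arc on $[0,\infty)$ of the chain with $n=4$. If the box is not critical, some arc from $Jy(0)$ reaches a rest point within a time depending only on $\B$. If the box is critical and $y$ lies in $(1-\delta)\Bc$, time $\ell\log_3\log(1/\delta)+C$ suffices.
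\end{lemma}

\begin{proof}
By reflection assume $a_3\le b_3$. Put $D=a_1+b_1$ and $t_0=2a_3/a_4$. Call a time a \emph{crest} if $\dot y=0$ and $\ddot y\le0$ there.

\emph{Step 1: no crest.} Suppose $[t_0,t_0+2L]$ contains no crest, where $L$ is a large integer. Then $\dot y$ has at most one zero there. So it keeps one sign, say $\dot y\ge0$, on an interval of length $L$. On some unit subinterval $[s,s+1]$ we have $\int\dot y\le D/L$. As $y^{(3)}$ is bounded, $\dot y(s)$ and $\ddot y(s)$ are small. If $\ddot y(s)<0$, then $\dot y\ge0$ forces $\dot y(s)\ge\ddot y(s)^2/(2b_4)$.

From time $s$, apply $v=-a_4$ until the acceleration $w$ is nonpositive and the velocity is $w^2/(2b_4)$. Then apply $v=b_4$. The new motion $\tilde y$ comes to rest before $s+1$, with small nonnegative velocity and small acceleration. In the first phase $\dot{\tilde y}\le\dot y$. In the second, $\dot y-\dot{\tilde y}$ is concave and nonnegative at both ends. Thus $y(s)\le\tilde y\le y$, and $\tilde y$ is an arc.

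\emph{Step 2: a crest.} Otherwise take a crest $t_1\in[t_0,t_0+2L]$, with $\ddot y(t_1)=-\gamma$. For $0\le s\le t_1$ in the second inequality, and all $s\ge0$ in the first,
\[
\dot y(t_1+s)\le-\gamma s+\tfrac12b_4s^2,\qquad \dot y(t_1-s)\ge\gamma s-\tfrac12a_4s^2 .
\]
The extrema and areas of these parabolas give $2\gamma^3/(3b_4^2)\le y(t_1)+a_1$ and
\begin{equation}\label{five}
\begin{gathered}
\gamma\le a_3,\quad \gamma^2\le2b_4a_2,\quad \gamma^2\le2a_4b_2,\\
2\gamma^3\le3b_4^2D,\quad 2\gamma^3\le3a_4^2D .
\end{gathered}
\end{equation}
Let $\gamma_*$ be the largest solution of \eqref{five}. The symmetric cubic spline has peak acceleration $(3b_4^2D/2)^{1/3}$, and its peak velocity is the square of this divided by $2b_4$. So the box is critical exactly when the last two inequalities are both equalities at $\gamma_*$. In that case $\ell=2\gamma_*/b_4$.

For $q\in[0,1]$, put $u^2=(a_4+q^2b_4)/(a_4+b_4)$. From the crest, apply $b_4$ until $\ddot y=u\gamma$, then $-a_4$ until $\ddot y=q\gamma$. The velocity stays in $[-\gamma^2/(2b_4),0]$ and ends at $0$, and $|\ddot y|\le\gamma$ throughout. The output drops by $\gamma^3d(q)$, where
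\[
d(q)=\frac2{3b_4^2}-\int_u^1\frac{1-w^2}{2b_4^2}\,dw+\int_q^u\frac{w^2-q^2}{2a_4^2}\,dw .
\]
Choose the least $q$ for which the output stays at or above $-a_1$. The value $q=1$ qualifies. Either $q=0$ and we are at rest, or we end exactly at $-a_1$. In the latter case make the analogous upward move, with $a_4,b_4$ exchanged and $q\gamma$ in place of $\gamma$, and continue. Since $\gamma$ never increases, \eqref{five} keeps all moves admissible. Every move after the first has room $D$, so $q=0$ as soon as $\gamma$ is below a fixed positive number.

If the box is not critical, then $\gamma_*^3d(1)<D$ in one direction. Every second move then has $q\le q_0<1$, so boundedly many moves suffice.

\emph{Step 3: the critical box.} Since \eqref{five} is homogeneous, $\varepsilon=1-\gamma/\gamma_*$ is initially at least $\delta$. For $a_4=b_4$, both $1-u$ and $u-q$ equal $(1-q)/2+O((1-q)^2)$. The quadratic terms of the two integrals cancel, so $d(q)=d(1)+O((1-q)^3)$. Hence $1-q=\kappa\varepsilon^{1/3}$ is allowed for a small fixed $\kappa$. After the first move,
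\[
\varepsilon_{k+1}\ge1-q_k\ge\kappa\,\varepsilon_k^{1/3}.
\]
Thus $\varepsilon_k$ passes $(\kappa/2)^{3/2}$ within $\log_3\log(1/\delta)+C$ moves, and at least doubles at each move until then. Boundedly many moves remain afterwards. Move $k$ lasts $\gamma(1+2u-q)/b_4\le\ell(1+\varepsilon_{k+1})$, and the $\varepsilon_k$ have a bounded sum.
\end{proof}

\noindent{\bf Case 3}: \emph{Nested strategy}

Define the time scales $\vartheta_i=(a_i+b_i)/(a_{i+1}+b_{i+1})$ for $1\le i\le m$.

\begin{lemma}\label{nest}
For every $n$ and $\Lambda\ge1$ there are $R,C$ with the following property. Suppose
\begin{equation}\label{sep}
\Lambda^{-1}\le a_i/b_i\le\Lambda\ \ (i\le n),\qquad \vartheta_i\ge R\vartheta_{i+1}\ \ (i<m).
\end{equation}
Then the initial point of any arc of the chain on $[0,\infty)$ is taken to $0$ by an arc of duration at most $C\vartheta_1$.
\end{lemma}

\begin{proof}
Constants here depend only on $n$ and $\Lambda$. A smooth monotone step moves $x_i$ between any two admissible constant values in time $C_0\vartheta_i$, with $x_{i+1},\dots,x_n$ within bounds. This holds because $\vartheta_i^k\ge\vartheta_i\cdots\vartheta_{i+k-1}$. Put $C_1=2+\Lambda$. We choose $K$ large, and then $R$ large compared with $K$.

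\emph{Step 1: a departure time.} Let $s_1$ be a large constant multiple of $\vartheta_1$. By reflection assume $x_1(s_1)\ge0$. Suppose $i<m$ and $x_i(s_i)\ge-a_i/2$. Go backward from $s_i$ through consecutive intervals of length $K\vartheta_{i+1}$. Stop at the first one on which the mean of $x_{i+1}$ is at least $-a_{i+1}/4$, and call its right end $t_i$.

Going backward across a rejected interval raises $x_i$ by at least $a_{i+1}K\vartheta_{i+1}/4$. Hence $s_i-t_i\le C\vartheta_i$ and $x_i(t_i)\ge-a_i/2$. Let $s_{i+1}$ be the first point of the chosen interval where $x_{i+1}\ge-a_{i+1}/2$. Finally put $s=s_m$. All these times are nonnegative by the choice of $s_1$. We have $0\le t_i-s\le CK\vartheta_{i+1}$ and
\begin{equation}\label{gap}
\int_s^{t_i}(x_{i+1}+a_{i+1})\,dt\ge\tfrac14a_{i+1}K\vartheta_{i+1}.
\end{equation}

\emph{Step 2: descent.} We show, for $i=m,\dots,1$, that the state at time $s$ has a continuation $\tilde x$ such that
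\begin{itemize}
\item $\tilde x_i,\dots,\tilde x_n$ obey their bounds;
\item $\tilde x_i\le x_i$ on $[s,\infty)$;
\item $\tilde x_i=-a_i$ after time $s+C_1\vartheta_i$.
\end{itemize}
For $i=m$, apply $-a_n$ until $\tilde x_m=-a_m$, and then apply $0$.

Given the continuation for $i+1$, the gap $x_i-\tilde x_i$ is nondecreasing. By \eqref{gap}, at $t'=\max(t_i,s+C_1\vartheta_{i+1})$ it is at least
\[
\big(\tfrac14a_{i+1}K-(a_{i+1}+b_{i+1})C_1\big)\vartheta_{i+1}\ge a_{i+1}C_0\vartheta_{i+1},
\]
once $K$ is large. Up to time $t'+C_0\vartheta_{i+1}$ we have
\[
\tilde x_i\ge-a_i/2-CK(a_i+b_i)/R>-a_i .
\]
After $t'$, $\tilde x_i$ falls with slope $-a_{i+1}$. We can therefore start the step of $\tilde x_{i+1}$ from $-a_{i+1}$ to $0$ at a time after $t'$ that makes $\tilde x_i$ land exactly on $-a_i$. During this step the gap shrinks by at most $a_{i+1}C_0\vartheta_{i+1}$, so $\tilde x_i\le x_i$ persists. The landing occurs by $s+CK\vartheta_{i+1}+(1+\Lambda)\vartheta_i\le s+C_1\vartheta_i$.

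For $i=1$ we reach a rest point, and one more step leads to $0$.
\end{proof}

\noindent{\bf Case 4}: \emph{Minimum-time strategy}

\begin{lemma}\label{opt}
Consider the chain with $n\ge4$ in a loose box, and let $x\in(1-\delta)\F$. On a shortest arc from $\bar x$ to $0$, of duration $T$, the control $v$ has at most $C(1+T)$ constant pieces. If $n\ge5$ and $a_n=b_n$, then uniformly in $x$ as $\delta\to0$,
\[
T\le(1+o(1))\,\frac{\ell\log(1/\delta)}{\log(1/\lambda_m)} .
\]
\end{lemma}
The proof is in Appendix~B.

\subsection{Trapping Orbits}
The lower bounds come from a periodic arc that can be left only slowly. Along an arc $(\bar x^*,v^*)$, let $A(t)$ be the Jacobian of $(h_1,\dots,h_m)$ with respect to $\bar x$, and let $\Phi$ be its transition matrix. Let $\mathbf u_j$ denote the $j$th unit vector.

\begin{lemma}\label{mult}
Let $n\ge5$. Suppose that the plant is the chain and $E$ fits, or that $E$ fits strictly and the plant is $\eta$-close with $\eta$ small in terms of $\B$. Then there are:
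\begin{itemize}
\item an arc $(\bar x^*,v^*)$ of period $P^*$, with $v^*$ alternating between $b_n$ and $-a_n$ in two steps per period;
\item increasing times $\xi^*_k$, with $\xi^*_{k+2}=\xi^*_k+P^*$, at which $y^*=b_1$ for even $k$ and $y^*=-a_1$ for odd $k$;
\item numbers $r\in(0,1)$ and $c_k>0$ with $c_{k+2}=rc_k$,
\end{itemize}
such that, with $\sigma=\log(1/r)/P^*$, the function
\begin{equation}\label{cost}
p(t)=\sum_{\xi_k^*>t}(-1)^kc_k\,\Phi(\xi_k^*,t)^{\top}\mathbf u_1
\end{equation}
satisfies $p_mv^*\le0$, $|p(t)|\le Ce^{-\sigma t}$ and
\[
|p_m(t)|\ge ce^{-\sigma t}\operatorname{dist}(t,\text{switching times of }v^*).
\]
As $\eta\to0$, the step lengths tend to those of $E^{(m)}$, and $c,C,\sigma$ stay in a compact subset of $(0,\infty)$. For the chain, $y^*=E$. If in addition $a_n=b_n$, one can take $r=\lambda_m^2$.
\end{lemma}
The proof is in Appendix~A.

\begin{lemma}\label{trap}
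In the setting of Lemma~\ref{mult}, with $\eta$ decreased if necessary, every arc on $[0,\infty)$ satisfies
\begin{equation}\label{trapeq}
\sum_{\xi^*_k>0}c_k|y(\xi^*_k)-y^*(\xi^*_k)|+\sum_{j\ge0}r^jd_j^2\le C|\bar x(0)-\bar x^*(0)|,
\end{equation}
where $d_j=\int_{jP^*}^{(j+1)P^*}|v-v^*|\,dt$.
\end{lemma}

\begin{proof}
Put $e=\bar x^*-\bar x$ and $W=p^\top e$. By Taylor's formula,
\[
\dot e=Ae+O(\eta|e|^2)+\mathbf u_m\big[h_m(\bar x,v^*)-h_m(\bar x,v)\big].
\]
Between the $\xi_k^*$ we have $\dot p=-A^\top p$. Where $p_m>0$, $v^*=-a_n\le v$, and where $p_m<0$, $v^*=b_n\ge v$. Also $\partial h_m/\partial v\ge1/2$. Therefore
\[
\dot W\le C\eta e^{-\sigma t}|e|^2-\tfrac12|p_m||v-v^*| .
\]
At $\xi_k^*$, $W$ jumps by $-(-1)^kc_ke_1=-c_k|e_1|$, because $y^*$ is on a wall. Since $W\to0$, integration gives
\begin{multline}\label{dual}
\sum_{\xi_k^*>0}c_k|e_1(\xi_k^*)|+\frac12\int_0^\infty|p_m||v-v^*|\,dt\\
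\le p(0)^\top e(0)+C\eta\int_0^\infty e^{-\sigma t}|e|^2dt .
\end{multline}
As $v-v^*$ is bounded, half of $d_j$ comes from times at distance at least $cd_j$ from the switches. So the integral on the left is at least $c\sum r^jd_j^2$.

Next, $\dot e=(A_0+O(\eta))e+O(|v-v^*|)$, where $A_0$ is the nilpotent matrix of the chain. For small $\eta$, Gronwall's inequality gives
\[
|e(t)|\le Ce^{\sigma t/4}|e(0)|+C\sum_{jP^*\le t}e^{\sigma(t-jP^*)/4}d_j .
\]
By Young's convolution inequality, the last integral in \eqref{dual} is at most $C(|e(0)|^2+\sum r^jd_j^2)$. These constants are uniform in $\eta$. So the sum is absorbed on the left, and $|e(0)|^2\le C|e(0)|$.
\end{proof}

\subsection{Stability Analysis}

\begin{theorem}\label{th1}
For the chain of any order in any box, $T_\delta=O(\log(1/\delta))$. Moreover:
\begin{enumerate}
\item If $n\le3$, then $\sup_\F T<\infty$.
\item If $n=4$, then $\sup_\F T<\infty$ unless $a_4=b_4$ and $E$ fits. In that case
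\[
T_\delta=\ell\log_3\log(1/\delta)+O(1).
\]
\item If $n\ge5$ and $E$ fits, then $T_\delta\ge c\log(1/\delta)$ for small $\delta$. If the box is loose and $a_n=b_n$, then
\[
\lim_{\delta\to0}\frac{T_\delta}{\log(1/\delta)}=\frac{\ell}{\log(1/\lambda_m)} .
\]
\item For every $n$, condition \eqref{sep} with $R=R(n,\Lambda)$ gives $\sup_\F T\le C(n,\Lambda)\,\vartheta_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The general bound follows from Lemmas~\ref{fade} and \ref{real}. A slow smooth step takes any rest point to $0$ in bounded time. So by Lemma~\ref{real}(b), it suffices for the other upper bounds to reach a rest point.

For $n=2$ every point is a rest point. For $n=3$ and, say, $\dot y(0)>0$, apply $v=-a_3$ until $\dot y=0$. The output increases and stays below that of any arc from the same point. This proves 1). Lemmas~\ref{wall}, \ref{opt} and \ref{nest} give the upper bounds in 2), 3) and 4).

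For the lower bounds, put $\xi_0=0$ and take
\[
x=((1-2\delta)JE(0),\,0).
\]
Lemmas~\ref{fade} and \ref{real} show that $x\in(1-\delta)\F$. Let $y$ be any arc from $\bar x$ on $[0,\infty)$, and put $e=E-y$.

If $n\ge5$, then \eqref{trapeq} gives $|e(\xi_k)|\le C\delta e^{\sigma\xi_k}$. Thus $y(\xi_k)\ne0$ while $\xi_k\le\sigma^{-1}\log(1/\delta)-C$. For $a_n=b_n$ we may take $\sigma=\log(1/\lambda_m)/\ell$. This proves 3).

If $n=4$ and the box is critical, then $E^{(3)}=b_4$ on each descending half-period $(\xi_k,\xi_{k+1})$. There $0\le e^{(3)}\le2b_4$, and $e(\xi_{k+1})\le0$. Taylor's formula yields
\[
\int_{\xi_k}^{\xi_{k+1}}(\xi_{k+1}-t)^2|e^{(3)}|\,dt\le C|Je(\xi_k)| .
\]
The same holds on ascending half-periods. Since $e^{(3)}$ is bounded,
\begin{equation}\label{cube}
\int_{\xi_k}^{\xi_{k+1}}|e^{(3)}|\,dt+|Je(\xi_{k+1})|\le C|Je(\xi_k)|^{1/3}.
\end{equation}
Hence $|Je(\xi_k)|\le C\delta^{3^{-k}}$. This is small for $k\le\log_3\log(1/\delta)-C$, which proves 2).
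\end{proof}

\begin{theorem}\label{th2}
Let $n\ge5$, and let $E$ fit strictly in $\B$. There is $\eta>0$ such that every $\eta$-close plant satisfying Assumption~\ref{as1} has the following property. There are states $x^\delta\in\F$, converging to a point of the open box as $\delta\to0$, with $T(x^\delta)\le C\log(1/\delta)$. For every $\rho<\min(a_1,b_1)$ and all small $\delta$, every trajectory from $x^\delta$ that remains in $\B$ satisfies
\[
|y(t)|>\rho\quad\text{at some time }t\ge c\log(1/\delta).
\]
If its input is piecewise constant, it has been updated at least $c\log(1/\delta)$ times by then.

Moreover, every plant of order $n\ge5$ satisfying Assumption~\ref{as1} has this property in the box $\operatorname{diag}(k_is^{n+1-i})\B$ for all small $s>0$. Here $k_1=1$ and $k_{i+1}=k_i/(\partial h_i/\partial x_{i+1})(0)$.
\end{theorem}

\begin{proof}
Take the arc of Lemma~\ref{mult}, with the time origin away from the walls. Since $E$ fits strictly, $(\bar x^*(0),0)\in\B$. Let $\bar x^\delta$ be the initial point given by Lemma~\ref{fade}, and put $x^\delta=(\bar x^\delta,0)$. Lemma~\ref{real} gives feasibility and the upper bound.

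For any trajectory from $x^\delta$ in $\B$, the right side of \eqref{trapeq} is $O(\delta)$. So up to time $\log(1/\delta)/(2\sigma)$, both $|y(\xi_k^*)-y^*(\xi_k^*)|$ and $d_j$ tend to zero uniformly with $\delta$. The first fact gives the bound on time.

By the second, $x_n$ comes close to $v^*$ somewhere in the middle third of each step of $v^*$. If $g$ were constant over three consecutive steps, $x_n$ would be within $O(\eta)$ of an affine function there. An affine function cannot be alternately near $b_n$ and $-a_n$ at three points. So every two periods contain an update.

For the last claim, substitute $x_i=k_is^{n+1-i}X_i$ and $t=st'$. For $i\le m$, the new right side is $h_i(x)/(k_is^{n-i})$, which tends to $X_{i+1}$ in $C^n(2\Bc)$ as $s\to0$. The last one is $(g+h_n(x))/k_n$, and $h_n(x)$ tends to $0$ in the same norm. The rescaled plant is therefore $\eta$-close.
\end{proof}

Thus a bound independent of the initial state, of the kind sought in \cite{gong}, cannot cover the whole feasible set of such a plant and box. This is so even for the zero reference and a residual band $|y|\le\rho$. A bound that depends on a compact subset of $\F$ is not excluded.

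\begin{corollary}\label{co1}
For the chain in a loose box, as $\delta\to0$,
\[
N_\delta\asymp\begin{cases}
1,&n=4,\ a_4\ne b_4,\\
\log\log(1/\delta),&n=4,\ a_4=b_4,\\
\log(1/\delta),&n\ge5 .
\end{cases}
\]
The last two lower bounds hold whenever $E$ fits.
\end{corollary}

\begin{proof}
Start from the states used for the lower bounds in Theorem~\ref{th1}. By \eqref{trapeq} or \eqref{cube}, $x_n$ is $L^1$-close to $E^{(m)}$ on the stated number of periods. Count updates as in Theorem~\ref{th2}.

Conversely, if $x\in(1-\delta)\F$, then $x/(1-\delta/2)\in(1-\delta/2)\F$. Multiply a shortest arc from the latter point by $1-\delta/2$. The result is a strict arc from $\bar x$. Lemmas~\ref{opt} and \ref{real}(a) give $N_\delta\le C(1+T_{\delta/2})$, and Theorem~\ref{th1} applies.
\end{proof}

\section{Illustrative Example}\label{sec4}
Consider five integrators with
\[
|x_1|<\tfrac5{16},\quad |x_2|<2,\quad |x_3|<4,\quad |x_4|<13,\quad |x_5|<24 .
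\]
Here $E(t)=t^4-\frac32t^2+\frac5{16}$ for $|t|\le\frac12$, and $E(t+1)=-E(t)$. Its first three derivatives peak at $1$, $3$ and $12$, so it fits strictly. We have $\ell=1$ and
\[
48\,\Pi_4(z)=(1+z)(z^2+22z+1),\qquad \lambda_4=11-2\sqrt{30}.
\]

Start at the feasible state $(1-\delta)(\frac5{16},0,-3,0,0)$. With $c_k=\lambda_4^k$ and $z=-\lambda_4$, formula \eqref{cost} gives
\[
p(0)^\top JE(0)=\frac{5z}{16(1-z)}-\frac{3z(1+z)}{2(1-z)^3}\approx0.0434<\lambda_4 .
\]
By \eqref{dual}, every trajectory that respects the constraints obeys
\[
|y(k)-(-1)^k\tfrac5{16}|\le\delta\,\lambda_4^{1-k},\qquad k\ge1 .
\]
For $\delta=10^{-6}$, the output must be within $0.011$ of alternate walls at $t=1,2,3,4$, however large the input is.

Table~\ref{tab} evaluates the limit in Theorem~\ref{th1}, part 3). Its last row is the asymptotic number of half-periods added by each tenfold reduction of $\delta$.

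\begin{table}[h]
\caption{Optimal rates for loose boxes with $a_n=b_n$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$n$&5&6&7&8\\\hline
$\lambda_{n-1}$&0.0455&0.1010&0.1633&0.2202\\\hline
$\log10/\log(1/\lambda_{n-1})$&0.75&1.00&1.27&1.52\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}
Full-state constraints can rule out a fixed settling time on the feasible set even when the model is known and the input is unbounded. For integrator chains the obstruction first appears at order four, where it needs a symmetric last bound and costs $\log\log(1/\delta)$. From order five on, it occurs whenever the spline fits and costs $\log(1/\delta)$. When the fit is strict it persists for nearby nonlinear plants. Sufficient separation of time scales removes it for chains of every order. We have not classified the boxes with $n\ge5$ in which the spline does not fit and \eqref{sep} fails, and our upper bounds do not treat unknown models.

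\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{mult}}
Here $m\ge4$. We first treat the chain.

{\bf Step 1: a family of splines.} Let $B_k$ be the B-spline with knots $\xi_{k-m},\dots,\xi_k$. For $0<r\le1$ and $\kappa>0$, put
\[
\Psi=U-\kappa V,\qquad U=\sum_jr^jB_{2j},\quad V=\sum_jr^jB_{2j+1}.
\]
Then $U,V>0$ and $\Psi(t+P)=r\Psi(t)$. Let $\Psi_j=(-d/dt)^{m-1-j}\Psi$ for $0\le j\le m-1$. The B-spline derivative formula preserves the alternation of coefficients. So the step function $\Psi_0$ has sign $(-1)^k$ on $(\xi_{k-1},\xi_k)$. Write its jump at $\xi_k$ as $-(-1)^kc_k$. Then $c_k>0$ and $c_{k+2}=rc_k$. For $r<1$,
\begin{equation}\label{trunc}
\Psi_j(t)=\sum_{\xi_k>t}(-1)^kc_k\frac{(\xi_k-t)^j}{j!}.
\end{equation}
Thus $\Psi$ is the function $p_m$ of \eqref{cost}.

Suppose $\Psi$ takes both signs. Then so does every $\Psi_j$, since a function taking both signs in every period is not monotone. Put $z_k^0=\xi_k$. Inductively, $(-1)^k\Psi_j$ decreases strictly on $(z^{j-1}_{k-1},z^{j-1}_k)$. The local maxima of $\Psi_j$ all have one sign, which must be positive, and its local minima are negative. So $\Psi_j$ has exactly one zero $z_k^j$ in this interval. The zero is simple, and $\Psi_j$ has sign $(-1)^k$ on $(z^j_{k-1},z^j_k)$. Write $z_k=z_k^{m-1}$.

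The ratio $U/V$ is periodic and has finitely many points per period on each level. Hence there is a unique $\kappa(r)$, continuous in $r$, for which $z_0-z_{-1}=\tau_1-\tau_0$. With this choice,
\[
\Delta(r)=z_k-\tau_{k+1}
\]
is continuous and independent of $k$. If $\Delta(r)=0$, then $\Psi$ has the sign opposite to $E^{(m)}$ and simple zeros at the switches. That is what the lemma requires.

{\bf Step 2: $\Delta$ changes sign.} For $r=1$, the functions $\Psi_0,\dots,\Psi_{m-2}$ are periodic with zero mean. They are alternately even and odd about the $o_k$, so \eqref{mid} also holds for the $z_k^j$ with $j\le m-2$. The sign intervals of $\Psi_{m-2}$ have length $\ell$. Indeed, this function is odd if $m$ is odd, and the $\xi_k$ are equally spaced if $m$ is even. Hence
\[
z_{-1}<z_{-1}^{m-2}=o_0-\tfrac12(m-1)\ell=\tfrac12(\tau_{-1}+\tau_0)<\tau_0 ,
\]
and $\Delta(1)<0$.

Now let $r\to0$. For one parity of $k$ we have $c_{k+1}\le\sqrt r\,c_k$, so $c_{k+i}\le r^{i/2}c_k$ for all $i\ge1$. Fix a small $\varepsilon>0$. By \eqref{trunc}, $(-1)^k\Psi_j(\xi_k-\varepsilon)>0$ for all $j$ once $r$ is small. Induction on $j$ gives $\xi_k-\varepsilon\in(z^j_{k-1},z^j_k)$. So $\xi_k-\varepsilon<z_k<\xi_k$. On the other hand, \eqref{mid} gives
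\[
\tau_{k+1}<\tfrac12(\tau_{k+1}+\tau_{k+2})=o_k+\tfrac12(5-m)\ell\le\xi_k .
\]
The last inequality is clear for $m\ge5$, and is an equality for $m=4$. Hence $\Delta(r)>0$ for small $r$, and $\Delta$ vanishes somewhere in $(0,1)$.

{\bf Step 3: the symmetric case.} If $a_n=b_n$, the knots are equally spaced. For $\kappa=\sqrt r$ we have $\Psi(t+\ell)=-\sqrt r\,\Psi(t)$, so $\kappa(r)=\sqrt r$. Then $\Delta(1)=-\ell$ and $\Delta(0+)=(m-3)\ell/2$. Evaluating $\Psi$ at $\tau_0$ shows that $\Delta(r)\in\ell\mathbb Z$ exactly when $\Pi_m(-\sqrt r)=0$.

The function $\Delta$ takes each of the values $0,\ell,\dots,(\lfloor m/2\rfloor-2)\ell$. This gives $\lfloor m/2\rfloor-1$ roots in the open unit disc. The palindromic polynomial $\Pi_m$ can have no more. So each value is taken once. By continuity from $r=1$, the largest of these $r$ has $\Delta(r)=0$, and it equals $\lambda_m^2$.

{\bf Step 4: the nonlinear orbit.} Apply a periodic two-step control with values $b_n,-a_n$ and unknown step lengths $\ell_+,\ell_-$, from an unknown point $\bar x(0)$. Impose $m+2$ equations: $\bar x(\ell_++\ell_-)=\bar x(0)$, the maximum of $y$ near $\xi_0$ is $b_1$, and its minimum near $\xi_1$ is $-a_1$.

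For the chain, $E$ solves them. The equations are $C^1$ near this solution because the extrema are nondegenerate. The $m$th equation is $b_n\ell_+=a_n\ell_-$. The first $m-1$ are triangular in $x_2(0),\dots,x_m(0)$ with diagonal $P$. These $m$ equations therefore define a regular surface, parametrized by $P$ and an additive constant $\alpha$. On it the two extrema are $\alpha+\beta_\pm P^m$, with $\beta_+>\beta_-$. So the full Jacobian is invertible.

The equations of an $\eta$-close plant converge uniformly to these as $\eta\to0$. By Brouwer's theorem they have a solution tending to that of the chain. The resulting periodic motion is uniformly close to $JE$, so its output has range $[-a_1,b_1]$. Since $E$ fits strictly, it is an arc. Let $\xi_0^*,\xi_1^*$ be points of contact near $\xi_0,\xi_1$, and repeat them periodically.

{\bf Step 5: the nonlinear multiplier.} Choose $0<r_0<r_1<1$ with $\Delta(r_0)>0>\Delta(r_1)$. In \eqref{cost} take $c_{2j}=r^j$ and $c_{2j+1}=\gamma r^j$. Then $p_m=G_0-\gamma G_1$ and $p(t+P^*)=rp(t)$. For the chain, $G_0,G_1>0$, and Step 1 defines a continuous curve $\gamma(r)$.

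For each $\omega>0$ and all small $\eta$, Gronwall's inequality gives $\|\Phi(t,s)\|\le C_\omega e^{\omega(t-s)}$ for $t\ge s$. So the series converges uniformly for $r\in[r_0,r_1]$. The components $p_{m-1},p_m$ have no jumps, and
\[
\dot p_m=-A_{m-1,m}\,p_{m-1}-A_{mm}\,p_m .
\]
Hence $G_0$ and $G_1$ tend to their values for the chain in $W^{1,\infty}$ on bounded intervals, uniformly in $r$.

For $(r,\gamma)$ near the curve, $p_m$ therefore has exactly two zeros per period, with slopes bounded away from zero. They depend continuously on $(r,\gamma)$ and are close to the unperturbed zeros. The length of the positive interval decreases strictly with $\gamma$. So a continuous choice of $\gamma$ near $\gamma(r)$ makes this length equal to $\ell_-$. The offset between the zeros and the switches of $v^*$ is then continuous in $r$ and uniformly close to $\Delta(r)$. It vanishes at some $r\in(r_0,r_1)$, and all the bounds are uniform in $\eta$. \hfill$\square$

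\subsection*{B. Proof of Lemma~\ref{opt}}
Assume $\bar x\ne0$. A shortest arc $y$ exists by the Arzel\`a--Ascoli theorem. Extend it by zero after $T$.

{\bf Step 1: multipliers.} No strict arc $f$ takes $\bar x$ to $0$ in time $T$. Otherwise, let $\chi$ rise smoothly from $0$ to $1$ inside $(0,T/2)$. For small $\varepsilon$, the function $(1-\chi)f+\chi f(\cdot+\varepsilon)$ would be a shorter arc.

Let $y_v$ solve $y_v^{(m)}=v$ with $Jy_v(0)=\bar x$. Consider the set $Z\subset C[0,T]\times\mathbb R^m$ of all pairs
\[
(y_v-w,\ Jy_v(T)),\qquad -a_n\le v\le b_n,\quad -a_1\le w\le b_1,
\]
with $w$ continuous. It is convex, contains $0$, and has interior points by controllability.

If $0$ were interior, it would be a proper convex combination of a point of $Z$ and the point given by $v=w=0$. As the box is loose, this would produce a strict arc. So the Hahn--Banach theorem gives a measure $\mu$ and a vector $\nu$, not both zero, that define a functional nonnegative on $Z$. Put
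\[
\Psi(s)=\int_{[s,T]}\frac{(t-s)^{m-1}}{(m-1)!}\,d\mu(t)+\sum_{j=1}^m\nu_j\frac{(T-s)^{m-j}}{(m-j)!}.
\]
The functional is minimized at $(v,w)=(y^{(m)},y)$. Therefore:
\begin{itemize}
\item $\mu^+$ is carried by $\{y=b_1\}$ and $\mu^-$ by $\{y=-a_1\}$;
\item $y^{(m)}=-a_n$ where $\Psi>0$, and $y^{(m)}=b_n$ where $\Psi<0$;
\item $\Psi^{(m)}=(-1)^m\mu$ on $(0,T)$.
\end{itemize}

For $f$ with $Jf(T)=0$, Taylor's formula shows that
\[
\mathcal L_t(f)=\int_{[t,T]}f\,d\mu-\int_t^T\Psi f^{(m)}ds
\]
depends only on $Jf(t)$. Put $M(t)=\mathcal L_t(y)$. This is the mass on $[t,T]$ of the nonnegative measure $y\,d\mu-\Psi y^{(m)}ds$, which is comparable to $|\mu|+|\Psi|\,ds$. In particular $M(0)>0$.

Cutting $y$ off smoothly inside $(t,t+1)$ gives $M(t)\le C(M(t)-M(t+1))$. Hence
\begin{equation}\label{geo}
M(t+1)\le qM(t)\quad\text{for a fixed }q<1 .
\end{equation}
Next take an arc from $\bar x$ in $(1-\delta)\Bc$, and cut it off inside $(t,T)$. This gives $M(0)\le(1-\delta)M(0)+CM(t)$, so
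\begin{equation}\label{low}
M(t)\ge c\,\delta M(0)\qquad(t<T).
\end{equation}
Here $c$ depends on $T-t$, and is uniform for $T-t\ge1$.

{\bf Step 2: switches.} The function $\Psi$ vanishes on no interval. Otherwise $\mu$ vanishes there too, and cutting $y$ off inside it gives $M(t)=0$ for some $t<T$, contrary to \eqref{low}.

Since $y$ is Lipschitz, $\mu$ has one sign on every interval of some fixed length $\ell_0$. Suppose $\Psi$ had $m+1$ zeros in such an interval. Its divided difference at these points is the integral of a B-spline against $\pm\mu$, up to a positive factor. So $\mu=0$ between the extreme zeros. There $\Psi$ is a polynomial of degree less than $m$, hence zero, which is impossible. This proves the bound on the number of pieces.

{\bf Step 3: long shortest arcs resemble $E$.} From now on $m\ge4$ and $a_n=b_n$. Put $\sigma=\log(1/\lambda_m)/\ell$. If the remaining claim fails, there are $0<\sigma_1<\sigma_2<\sigma$ and a sequence of problems with $\delta\to0$ and $T\ge\log(1/\delta)/\sigma_1$.

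Stretch $E$ by the factor $1+\varepsilon$, both in time and in amplitude about its mean, to obtain $E_\varepsilon$. Then $E_\varepsilon-y$ changes sign at least $T/((1+\varepsilon)\ell)-2$ times. Since $|E_\varepsilon^{(m)}|<b_n=|y^{(m)}|$, its $m$th derivative has the sign of $\Psi$. Apply Rolle's theorem $m$ times to $E_\varepsilon-y$ and $m$ times to $\Psi$, and let $\varepsilon\to0$. We find that $\mu$ changes sign at least $T/\ell-C$ times. So $y$ touches the two walls alternately at times $t_1<\dots<t_K$, where
\[
T/\ell-C\le K\le T/\ell_0+1 .
\]

By Lemma~\ref{kolm} and compactness, for each $\varepsilon>0$ we have $t_{i+1}-t_i\ge\ell-\varepsilon$ outside a bounded distance from $0$ and $T$. Together with the bounds on $K$, this gives
\[
t_1+(T-t_K)+\sum_i|t_{i+1}-t_i-\ell|=o(T).
\]
Fix any $L,\varepsilon>0$. It follows that all but $o(T)$ integers $s\in[0,T]$ are \emph{good}: $[s-L,s+L]\subset[t_1,t_K]$, and every gap meeting this window is within $\varepsilon$ of $\ell$.

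{\bf Step 4: a slowly decaying limit.} We use the counting argument of Pliss \cite{pliss}. Let $j_1=\lfloor T\rfloor-1$ and $u(j)=\log M(j)+\sigma_2j$. The increments of $u$ are at most $\sigma_2$. By \eqref{low},
\[
u(j_1)-u(0)\ge(\sigma_2-\sigma_1)T-C .
\]
The function $s\mapsto\min_{s\le j\le j_1}u(j)$ increases only where it equals $u(s)$, and then by at most $\sigma_2$. So at least $cT$ integers $s$ satisfy
\begin{equation}\label{slow}
M(s+j)\ge e^{-\sigma_2j}M(s),\qquad 0\le j\le j_1-s .
\end{equation}
Along the sequence, choose such an $s$ that is good for parameters $L\to\infty$ and $\varepsilon\to0$. Shift $s$ to the origin, scale the multipliers so that $M(s)=1$, and pass to a subsequence.

The outputs converge locally uniformly to a function on $\mathbb R$ that touches the walls alternately at spacing $\ell$. By Lemma~\ref{kolm} it is a translate of $E$, which we again call $E$. The $m$th derivatives converge weak-$*$. On $[0,\infty)$, the measures $\mu$ are tight by \eqref{geo} and converge weakly to some $\bar\mu$. The functions $\Psi$ are bounded in $L^1$ and their $m$th derivatives are bounded measures. So they converge locally uniformly to an integrable $\bar\Psi$.

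The measure $\bar\mu$ is carried by the extrema of $E$, and $-\bar\Psi E^{(m)}=b_n|\bar\Psi|$. By \eqref{slow} and tightness, the measure $E\,d\bar\mu+b_n|\bar\Psi|\,dt$ has mass at least $e^{-\sigma_2j}$ on $[j,\infty)$ for every integer $j\ge0$.

On the other hand, $\bar\Psi$ is a spline of degree $m-1$ with the equally spaced knots $\xi_k$, and it vanishes at every $\tau_k>0$. For large $k$, its B-spline coefficients therefore satisfy the linear recurrence with characteristic polynomial $\Pi_m$. They tend to zero because $\bar\Psi$ is integrable, so they are $O(k^m\lambda_m^k)$. The masses of $\bar\mu$ are finite differences of these coefficients. The mass on $[j,\infty)$ is thus $O(j^me^{-\sigma j})$. This contradicts $\sigma_2<\sigma$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{gong} C. Gong, Z. Wang, G. Jiang, X. Wang and Y. Ji, ``Effective fixed-time control for constrained nonlinear system,'' arXiv:2505.20870, 2025.
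\bibitem{tee} K. P. Tee and S. S. Ge, ``Control of nonlinear systems with partial state constraints using a barrier Lyapunov function,'' \emph{Int. J. Control}, vol. 84, 2011.
\bibitem{zhang} T. Zhang, M. Xia and Y. Yi, ``Adaptive neural dynamic surface control of strict-feedback nonlinear systems with full state constraints and unmodeled dynamics,'' \emph{Automatica}, vol. 81, 2017.
\bibitem{zhao} K. Zhao and Y. Song, ``Removing the feasibility conditions imposed on tracking control designs for state-constrained strict-feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{aal} O. F. Abdel Aal, J. Chen, J. Viola and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
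\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{xing} L. Xing, C. Wen, Z. Liu, H. Su and J. Cai, ``Event-triggered adaptive control for a class of uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{wang3} Y. Wang, C. Hu and Z. Jin, ``Time-optimal switching surfaces for triple integrator under full box constraints,'' arXiv:2601.16003, 2026.
\bibitem{wang4} Y. Wang, C. Hu, Z. Li, Y. Lin, S. Lin and S. He, ``Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints,'' arXiv:2403.17675, 2024.
\bibitem{kolm} A. N. Kolmogorov, ``On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval,'' \emph{Amer. Math. Soc. Transl.}, no. 4, 1949.
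\bibitem{horm} L. H\"ormander, ``A new proof and a generalization of an inequality of Bohr,'' \emph{Math. Scand.}, vol. 2, 1954.
\bibitem{schoen} I. J. Schoenberg, \emph{Cardinal Spline Interpolation}. SIAM, 1973.
\bibitem{cav} I. J. Schoenberg and A. Cavaretta, ``Solution of Landau's problem concerning higher derivatives on the halfline,'' MRC Report 1050, Univ. of Wisconsin, 1970.
\bibitem{dbs} C. de Boor and I. J. Schoenberg, ``Cardinal interpolation and spline functions VIII. The Budan--Fourier theorem for splines and applications,'' Lecture Notes in Math., vol. 501, Springer, 1976.
\bibitem{deboor} C. de Boor, \emph{A Practical Guide to Splines}. Springer, 1978.
\bibitem{pliss} V. A. Pliss, ``On a conjecture of Smale,'' \emph{Differ. Uravn.}, vol. 8, 1972.
\end{thebibliography}
\end{document}
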